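\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On the Hardness of the Delay-Constrained Maximum Concurrent Flow Problem with One Commodity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delay-Constrained Maximum Concurrent Flow (DCMCF) problem asks for the largest throughput of a directed network with M/M/1 arc delays, subject to a delay limit on each path that carries flow. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin proved it strongly NP-hard for three commodities with a common source and a common destination, all paths being available. They left the case of one commodity open. We give a short reduction from \textsc{Independent Set} which proves strong NP-hardness already for one commodity, again with all paths available, and so implies their theorem. The proof consists of one explicit flow and one cut. The same construction shows that the problem has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
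\end{abstract}

\section{Introduction}

A packet network slows down as it fills up. An operator who guarantees end-to-end delays must therefore decide which routes to open, since each open route limits the traffic that its links can accept from the others. The DCMCF problem models this decision.

We use the formulation of \cite{BBKM}. The network is a directed graph $D=(V,A)$ with capacities $c_a>0$. Under a load $y_a$, arc $a$ has the M/M/1 delay $1/(c_a-y_a)$, which is infinite if $y_a=c_a$. Each commodity $k\in K$ has a size $b^k$, a delay limit $d^k$, and a set $P^k$ of paths from its source to its destination. It sends $b^kx^k_p$ units along $p\in P^k$, and we call $p$ \emph{used} by $k$ when $x^k_p>0$. The problem reads:
\begin{align}
\text{DCMCF:}\qquad &\max\ \gamma \nonumber\\
&\sum_{p\in P^k}x^k_p=\gamma && \forall k\in K, \label{eq:gamma}\\
&\sum_{k\in K}\ \sum_{p\in P^k:\,a\in p} b^kx^k_p\le y_a\le c_a && \forall a\in A, \label{eq:load}\\
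&\sum_{a\in p}\frac{1}{c_a-y_a}\le d^k\quad\text{if } x^k_p>0 && \forall k\in K,\ p\in P^k, \label{eq:delay}\\
&x^k_p\ge 0 && \forall k\in K,\ p\in P^k. \nonumber
\end{align}
With a single commodity we drop the index $k$.

\subsection{Related work}

\subsubsection*{Flows with M/M/1 delays}
Ben-Ameur and Ouorou \cite{BO} established weak NP-hardness, using many commodities. The work closest to ours is that of Ben-Ameur, Beraud-Sudreau, Kerivin and Martin \cite{BBKM}. Their Theorem~2.1 states that DCMCF is strongly NP-hard even with at most three commodities, a common source, a common destination, and all paths available to every commodity. Their reduction starts from \textsc{3-Partition}. One commodity calibrates the delays and the other two encode the partition, and ten lemmas determine the exact loads in a solution of throughput $1$. They also give convex relaxations and an approximation algorithm, which we do not revisit, and they list the complexity for one commodity as an open question.

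\subsubsection*{Flows with other delay functions}
For linear delays, Correa, Schulz and Stier-Moses \cite{CSS} showed that minimizing the largest delay of a used path is NP-hard with one source and one destination. Bonami, Mazauric and Vax\`es \cite{BMV} studied throughput maximization for several connections when delays are proportional to loads. For constant delays and capacitated arcs, Liu, Deng, Zeng and Chen \cite{LDZC} showed that minimizing the largest delay of a single commodity is weakly NP-hard and solvable in pseudo-polynomial time.

\subsection{Contributions and paper organization}

Section~\ref{sec:complexity} proves Theorem~2.1 of \cite{BBKM} in a stronger form, with one commodity. The only external result it needs is the NP-hardness of \textsc{Independent Set}. The proof is short because it never determines the loads of an unknown solution: it bounds the throughput by a cut. Section~\ref{sec:ext}, which is not needed for that proof, extends the hardness to networks whose source--destination paths all have three arcs, and rules out approximation schemes unless $\mathrm{P}=\mathrm{NP}$.

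Two devices that we use already appear in \cite{BBKM}: a long chain of arcs creates a large delay, and a path with a tight delay limit caps the load of an arc that it shares with other paths. Encoding a graph by its vertex--edge incidences is standard, as is the deletion step that ends the proof of Proposition~\ref{prop:cut}.

\section{Complexity}\label{sec:complexity}

We reduce from \textsc{Independent Set}: given a simple graph $G=(U,E)$ with $n$ vertices and $m$ edges, and an integer $q\in\{1,\dots,n\}$, decide whether $G$ has $q$ pairwise non-adjacent vertices. This problem is NP-complete, being \textsc{Clique} in the complement graph \cite{Karp}.

Let $M\ge 4$ be an integer that is at least the maximum degree of $G$. We build the DCMCF instance shown in Figure~\ref{fig:instance}. Its nodes are a source $s$, a destination $t$, one node for each vertex $u\in U$, one node for each edge $e\in E$, and the inner nodes of the chains below. Its arcs are of three kinds:
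\begin{itemize}
\item \textbf{Vertex arcs:} for each $u\in U$, an arc $(s,u)$ of capacity $M^2+M$.
\item \textbf{Edge arcs:} for each $e=\{u,v\}\in E$, arcs $(u,e)$, $(v,e)$ and $(e,t)$ of capacity $M$.
\item \textbf{Chains:} for each $u\in U$, a directed path from $u$ to $t$ through new nodes, made of $M^5-M^3$ arcs of capacity $M^5$.
\end{itemize}
There is one commodity, from $s$ to $t$, with size $b=1$ and delay limit $d=1$. Thus $\gamma$ is the total flow. All $s$--$t$ paths are available, and there are $2m+n$ of them:
\begin{itemize}
\item a \textbf{short path} $s\to u\to e\to t$ for each edge $e$ and each endpoint $u$ of $e$;
\item a \textbf{long path} for each $u\in U$, formed by $(s,u)$ and the chain of $u$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[nd] (s) at (0,0) {$s$};
\node[nd] (u) at (3,1.1) {$u$};
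\node[nd] (v) at (3,-1.1) {$v$};
\node[nd] (e) at (6,0) {$e$};
\node[nd] (t) at (9,0) {$t$};
\draw[->] (s) -- node[above,sloped] {\small $M^2+M$} (u);
\draw[->] (s) -- node[below,sloped] {\small $M^2+M$} (v);
\draw[->] (u) -- node[below] {\small $M$} (e);
\draw[->] (v) -- node[above] {\small $M$} (e);
\draw[->] (e) -- node[above] {\small $M$} (t);
\draw[->,dashed] (u) to[bend left=22] node[above] {\small $M^5$} (t);
\draw[->,dashed] (v) to[bend right=22] node[below] {\small $M^5$} (t);
\end{tikzpicture}
\caption{The part of the network associated with an edge $e=\{u,v\}$. Labels are capacities. Each dashed line is a chain of $M^5-M^3$ arcs.}
\label{fig:instance}
\end{figure}

Each edge of $G$ can bring about $M$ units of flow through either endpoint. Each vertex can bring about $M$ units through its long path. However, using that path caps the total flow through the vertex at $M$, so the vertex has no room left for its edges. The next two propositions make this precise.

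\begin{proposition}\label{prop:flow}
If $I$ is an independent set of $G$, then the instance has a feasible solution with $\gamma=(M-3)(m+|I|)$.
\end{proposition}

\begin{proof}
Send $M-3$ units along the long path of each $u\in I$. For each edge $e$, choose an endpoint $u\notin I$ and send $M-3$ units along $s\to u\to e\to t$. Let $y_a$ be the resulting flow on arc $a$. The total flow is as claimed, and it remains to check the used paths.

On a used short path, $(s,u)$ carries at most $M(M-3)$ units, because $u\notin I$ has degree at most $M$. The other two arcs carry $M-3$ units. Hence $c_a-y_a\ge3$ on all three arcs, and the delay is at most $1$.

A used long path shares no arc with another used path. Its arcs therefore carry $M-3$ units, which is below their capacities, and its delay is
\[
\frac{1}{M^2+3}+\frac{M^5-M^3}{M^5-M+3}
\;<\;\frac{1}{M^2+1}+\frac{M^5-M^3}{M^5-M}
\;=\;\frac{1}{M^2+1}+\frac{M^2}{M^2+1}\;=\;1.\qedhere
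\]
\end{proof}

\begin{proposition}\label{prop:cut}
From any feasible solution of value $\gamma$, one can compute in polynomial time an independent set $I$ of $G$ with $\gamma\le M(m+|I|)$.
\end{proposition}

\begin{proof}
Let $S$ be the set of vertices whose long path is used, and let $F$ be the set of edges with both endpoints in $S$. Even at zero load, a chain has delay $(M^5-M^3)/M^5=1-1/M^2$. For $u\in S$, Constraint~\eqref{eq:delay} thus gives
\[
\frac{1}{M^2+M-y_{(s,u)}}\le\frac1{M^2},\qquad\text{that is,}\qquad y_{(s,u)}\le M.
\]
A used path either starts with an arc $(s,u)$ with $u\in S$, or is a short path through a vertex outside $S$. In the second case it ends with an arc $(e,t)$ with $e\notin F$, whose capacity is $M$. By \eqref{eq:gamma} and \eqref{eq:load},
\[
\gamma\;\le\;\sum_{u\in S}y_{(s,u)}+\sum_{e\in E\setminus F}y_{(e,t)}\;\le\;M\bigl(m+|S|-|F|\bigr).
\]
Deleting from $S$ one endpoint of each edge of $F$ leaves an independent set $I$ with $|I|\ge|S|-|F|$.
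\end{proof}

\begin{theorem}\label{thm:main}
DCMCF is strongly NP-hard, even with a single commodity that may use every path from its source to its destination. In particular, it is strongly NP-hard for at most three commodities with a common source, a common destination and all paths available.
\end{theorem}

\begin{proof}
Take $M=3(m+n)+1$. If $G$ has an independent set of size $q$, then Proposition~\ref{prop:flow} gives a solution with $\gamma=(M-3)(m+q)$. If it has none, then by Proposition~\ref{prop:cut} every solution satisfies
\[
\gamma\le M(m+q-1)<(M-3)(m+q),
\]
where the last inequality holds because $M>3(m+q)$. So $G$ has an independent set of size $q$ if and only if the throughput $(M-3)(m+q)$ can be reached. The network has $O(nM^5+m)$ arcs, its $2m+n$ paths can be listed explicitly, and all data are integers of value at most $M^5$. The reduction is therefore polynomial even when numbers are written in unary.
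\end{proof}

\begin{remark}
The instances fit the conventions of \cite{BBKM}. Every path has zero-load delay strictly below $d=1$, namely $\frac1{M^2+M}+\frac2M$ or $\frac1{M^2+M}+1-\frac1{M^2}$. Taking $b=(M-3)(m+q)$ turns the question into whether $\gamma\ge1$ is feasible. For exactly two or three commodities, split the commodity into equal parts with the same delay limit. This changes nothing, since the flows of the parts can be added, and a single flow can be divided equally among them.
\end{remark}

\section{Short paths and approximation}\label{sec:ext}

The chains can be replaced by parallel routes.

\begin{corollary}
With rational capacities, Theorem~\ref{thm:main} holds even for networks in which every source--destination path has exactly three arcs.
\end{corollary}

\begin{proof}
Replace each chain by $N=(M^5-M^3)/2$ two-arc routes through distinct new nodes, all arcs having capacity $c=2M^2/(M^2-1)$. Note that $Nc=M^5$. Each vertex now has $N$ long paths.

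If $y$ units are spread evenly over the $N$ routes, each route has delay $2/(c-y/N)=(M^5-M^3)/(M^5-y)$, exactly as the chain had. So the proof of Proposition~\ref{prop:flow} carries over. Each route has zero-load delay $2/c=1-1/M^2$. So the proof of Proposition~\ref{prop:cut} carries over too, with $S$ the set of vertices having at least one used long path. The number of paths, and the numerator and denominator of $c$, are polynomially bounded.
\end{proof}

For the last result we use the following known fact \cite{AK,BF}: unless $\mathrm{P}=\mathrm{NP}$, the maximum independent set problem has no polynomial-time approximation scheme on graphs of maximum degree at most $3$.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, DCMCF has no polynomial-time approximation scheme, even with a single commodity and all paths available.
\end{corollary}

\begin{proof}
Let $G$ have maximum degree at most $3$, and let $\alpha$ be the largest size of an independent set. Greedy selection gives $\alpha\ge n/4$, so $m\le 3n/2\le 6\alpha$. Fix a rational $\epsilon\in(0,1)$ and build the instance of Section~\ref{sec:complexity} with $M=\lceil 3/\epsilon\rceil$. Then $M\ge4$ and $M-3\ge(1-\epsilon)M$.

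By Proposition~\ref{prop:flow}, a feasible solution within a factor $1-\epsilon$ of the optimum has $\gamma\ge(1-\epsilon)^2M(m+\alpha)$. Proposition~\ref{prop:cut} turns it into an independent set $I$ with
\[
|I|\;\ge\;(1-2\epsilon)(m+\alpha)-m\;\ge\;(1-14\epsilon)\,\alpha .
\]
An approximation scheme for DCMCF would thus yield one for independent sets in these graphs.
\end{proof}

\section{Conclusion}

One commodity is enough to make DCMCF strongly NP-hard. This gives a shorter proof of the complexity theorem of \cite{BBKM} and answers the question left open there. Approximation schemes are also excluded unless $\mathrm{P}=\mathrm{NP}$. Our argument does not decide whether the single-commodity problem admits a constant-factor approximation.

\end{document}
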